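# Sharp Communication-Privacy Trade-offs for Streaming $L_2$ Sums with Stateful Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the continual release of running sums of $d$-dimensional vectors under central $\rho$-zCDP. The same $n$ clients report in each of $T$ rounds, a single update is the unit of privacy, and each client sends $b$ bits per round in expectation. The sparsified Gaussian matrix mechanism of Chen et al. (2024) compresses every round afresh, so its compression error grows linearly in $T$. We determine how much can be gained by keeping state. When $b\to\infty$, $d/T\ll b=O(d)$ and $\rho=o(d)$, the optimal mean square error of unbiased protocols on oblivious streams is
$$(1+o(1))\left(\frac{d\ln^2T}{2\pi^2\rho}+\frac{n}{(2^{b/d}-2^{-b/d})^2}\right).$$
Bias does not help once $n\gg d/b+\sqrt{d/\rho}$. For one client whose stream adapts to past releases, the optimum for unbiased protocols is the same expression with last denominator $(2^{b/d}-1)^2$. At high compression, adaptivity therefore doubles that client's communication, although it costs nothing in privacy. The penalty vanishes as $n\to\infty$.

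## 1 Introduction

Federated optimizers of the DP-FTRL type maintain a private running sum of client updates. Their advantage comes from correlated noise: much of the noise added in one round is cancelled later, leaving a mean square error (MSE) of order $\ln^2T$ instead of $T$.

Chen et al. (2024) combine this idea with compression. Their sparsified Gaussian matrix factorization (SGMF) transmits a random $\gamma$-fraction of each update. They show that its privacy approaches that of the uncompressed mechanism, even when updates depend on earlier releases.

Two questions remain. First, sparsification errors are independent across rounds and accumulate at rate $T$, which is the growth that correlated noise was meant to prevent. A returning client can correct its earlier errors, and we ask how much this can save. Second, the privacy analysis of SGMF reduces adaptive streams to fixed ones. We ask whether communication admits a similar reduction.

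**Our contribution.** We answer both questions for clients that take part in every round, with privacy for individual updates, in the asymptotic regime stated in the abstract.

We prove a lower bound on the MSE with the exact leading constant. It allows interaction, shared randomness and unlimited downlink. It covers all unbiased protocols, and all protocols when the cohort is large. A damped form of error feedback attains it. In particular, an MSE within a constant factor of the uncompressed one takes $\Theta(\sqrt{nd\rho}/\ln T)$ bits per round, whereas SGMF needs $\Omega(\min\{d,n\rho T/\ln^2T\})$ coordinates.

We then construct an adaptive stream that sees only the private releases and forces a single client to send asymptotically twice as many bits at high compression. This bound is also attained. With $n$ clients the factor is at most $1+1/\sqrt n$, because a release reveals little about any one client's compression error.

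Finally, without the privacy constraint and as $d\to\infty$, we find the optimal unbiased error for every fixed invertible causal workload. Adaptivity never costs more than a factor of two in rate.

## 2 Related Work

**Private mean estimation and compression.** Chen et al. (2023) determine the one-round trade-off up to logarithmic factors. Channel simulation reproduces the Gaussian mechanism exactly with short messages (Liu et al., 2024; Rowan et al., 2026), and we use it as a subroutine. Applied independently in each round, it also accumulates error linearly in $T$.

Error feedback (Seide et al., 2014; Stich et al., 2018) and its damped variant (Abdi and Fekri, 2020) are established methods, and residual bounds of order $1/\gamma^2$ are standard. Our upper bound adds the optimal tuning and the analysis under adaptivity. The matching lower bounds are our main contribution.

**Streaming DP.** We use the adaptive model of Jain et al. (2023) and Denisov et al. (2022). Bun et al. (2026) separate adaptive from oblivious streams for a different task, without communication limits. Our treatment of the privacy term builds on the nuclear-norm argument of Henzinger et al. (2023), the variance bounds of Nikolov and Tang (2023), and the fingerprinting idea (Dwork et al., 2015).

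**Tracking with limited communication.** Derpich et al. (2008) compute the rate-distortion function of a given Gaussian source when the error is uncorrelated with it. Our Lemma 5.7 is a distributed, approximate version of their converse. Kostina and Hassibi (2019) and Jinan et al. (2020) study autoregressive sources, while our streams are arbitrary. For scalar counts, $\sqrt n$ scaling is due to Huang et al. (2012), and Xiong et al. (2023) retain it under adaptivity up to logarithms.

Our adaptive attack borrows from Schalkwijk and Kailath (1966) and from volume arguments in rate-limited control (Nair et al., 2007), which give the analogous constant for deterministic encoders. The factor of two parallels the classical bound on Gaussian feedback capacity (Ebert, 1970; Cover and Pombra, 1989).

## 3 Preliminaries and Setups

### 3.1 Streaming Protocols

In round $t\in[T]$, client $i\in[n]$ receives $g_{t,i}\in\mathbb R^d$ with $|g_{t,i}|\le1$. Let $G$ be the matrix with rows $\sum_i g_{t,i}$. After exchanging messages with the clients, the server releases an estimate $o_t$ of $(AG)_t$. The releases form the rows of $O$. Except in Section 6, $A_{ts}=\mathbf 1\{s\le t\}$.

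All parties may keep state, and they share a secret random string $R$, which includes any private coins. Downlink is free. At each step, $R$ and the earlier messages determine who speaks and a prefix-free set of possible binary messages. Let $\Pi$ be the concatenation of all uplink messages.

We consider three classes of adversaries that choose the inputs:

- An **oblivious** adversary fixes the stream in advance.
- An **adaptive** adversary may use past releases.
- A **white-box** adversary may also use the messages and randomness of past rounds.

Relative to a class, a protocol has *budget* $b$ if each client sends at most $bT$ bits in expectation against every adversary in the class. Its MSE is the supremum of $T^{-1}\sum_t\mathbb E|o_t-(AG)_t|^2$ over the class. It is *unbiased* if $\mathbb E[O-AG]=0$ for every deterministic adversary in the class.

Write $r=b\ln2/d$ for the rate in nats per coordinate. The output is a function of $(\Pi,R)$, and Kraft's inequality gives
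$$H(\Pi\mid R)\le ndrT.\tag{1}$$
We also use the *rectangle property*: for fixed $R$, the inputs producing a given $\Pi$ form a product set across clients. Independent inputs therefore remain independent given $(\Pi,R)$.

### 3.2 Streaming Privacy and Channel Simulation

In the privacy game, an adversary who sees past releases supplies two streams. They differ in a single $g_{t,i}$, by at most $1$ in norm. A protocol is $\rho$-zCDP if the two resulting views have Rényi divergence at most $\alpha\rho$ at every order $\alpha>1$. Our lower bounds use only the consequence that replacing one update by zero changes the view by at most $\rho$ in KL divergence.

**Fact 3.1** (Fichtenberger et al., 2023; Denisov et al., 2022, Theorem 2.1). The factorization $A=A^{1/2}A^{1/2}$ gives a centered Gaussian process $(z_t)$, independent of the data, such that releasing $(AG)_t+z_t$ is $\rho$-zCDP in this game and $\mathbb E|z_t|^2\le\frac d{2\rho}(2+\frac{\ln T}\pi)^2$.

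**Fact 3.2** (Li and El Gamal, 2018, with Elias coding). Fix a distribution $Q$. Using shared randomness, an encoder that knows $P\ll Q$ can make a decoder output an exact sample of $P$. The message is prefix-free and has expected length at most $\ell(D_{\rm KL}(P\Vert Q)/\ln2)$, where $\ell(x)=x+2\log_2(x+3)+3$.

**Notation.** For random vectors, $\langle X,Y\rangle=\mathbb E[X\cdot Y]$ and $\|X\|^2=\mathbb E|X|^2$. For a random matrix, $\|X\|^2$ sums this over the rows. Subscripts $\mathrm{op}$, $F$ and $*$ denote operator, Frobenius and nuclear norms. Information is measured in nats. We set
$$\mathsf P=\frac{d\ln^2T}{2\pi^2\rho},\qquad V_c(r)=\left(\frac{e^r+c}{e^{2r}-1}\right)^2,$$
so that $V_0=(2\sinh r)^{-2}$ and $V_1=(e^r-1)^{-2}$.

## 4 Matrix Mechanism with Damped Error Feedback

Each client remembers its accumulated error and cancels a fraction of it in every round.

> **Algorithm 1: Damped Gaussian error feedback**
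>
> **Input:** rate $r>0$ and parameter $c\in[0,1]$.
>
> Set $V=V_c(r)$, $\theta=e^{-r}/\sqrt V\in(0,1)$, $\sigma^2=\theta(2-\theta)V$ and $N_{0,i}=0$. In round $t$:
>
> 1. Client $i$ forms $u_{t,i}=g_{t,i}-\theta N_{t-1,i}$.
> 2. It conveys $y_{t,i}\sim\mathcal N(u_{t,i},\sigma^2I/d)$ by Fact 3.2, using fresh randomness and $Q=\mathcal N(0,e^{2r}\sigma^2I/d)$.
> 3. It stores $N_{t,i}=N_{t-1,i}+y_{t,i}-g_{t,i}$.
> 4. The server releases $o_t=\sum_{s\le t}\sum_i y_{s,i}+z_t$.

**Theorem 4.1.** Algorithm 1 is $\rho$-zCDP and unbiased, with MSE at most
$$\frac d{2\rho}\Big(2+\frac{\ln T}\pi\Big)^2+nV_c(r).$$
Each message has expected length at most $\ell(dr/\ln2)$ if we take $c=0$ for oblivious, $c=1/\sqrt n$ for adaptive, and $c=1$ for white-box adversaries.

*Proof.* Write $y_{t,i}=u_{t,i}+\sigma W_{t,i}$. The simulation is exact, so the $W_{t,i}$ are i.i.d. $\mathcal N(0,I/d)$ and independent of $z$ and the adversary's coins. Moreover,
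$$N_{t,i}=(1-\theta)N_{t-1,i}+\sigma W_{t,i},\qquad o_t=(AG)_t+z_t+\sum_iN_{t,i}.$$
By induction $\|N_{t,i}\|^2\le V$, which gives the MSE. The error has mean zero. The process $\sum_iN_{t,i}$ is independent noise that an adversary against Fact 3.1 could add for itself, which proves privacy.

We claim that $|\langle g_{t,i},N_{t-1,i}\rangle|\le c\sqrt V$. For oblivious inputs this follows from independence, and for white-box inputs from Cauchy–Schwarz. An adaptive input is determined by the adversary's coins, $z$, and the sums $\sum_jW_{s,j}$ for $s<t$. Given these, exchangeability shows that $N_{t-1,i}$ has mean $n^{-1}\sum_jN_{t-1,j}$, whose norm is at most $\sqrt{V/n}$. This proves the claim.

Since $\sigma^2=2e^{-r}\sqrt V-e^{-2r}$, we obtain
$$\|u_{t,i}\|^2\le1+2ce^{-r}+e^{-2r}=(e^{2r}-1)\sigma^2.$$
The divergence in step 2 is
$$dr+\frac d2\cdot\frac{|u_{t,i}|^2-(e^{2r}-1)\sigma^2}{e^{2r}\sigma^2},\tag{2}$$
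so its mean is at most $dr$. Concavity of $\ell$ completes the proof. $\square$

### 4.1 Compared to SGMF

Returning clients can run SGMF unchanged. After rescaling by $1/\gamma$, sparsifying a unit vector has variance $1/\gamma-1$. On unit-norm streams this contributes $n(1/\gamma-1)(T+1)/2$ to the MSE. An MSE of $O(\mathsf P)$ therefore requires $\gamma d=\Omega(\min\{d,n\rho T/\ln^2T\})$.

The compression term of Algorithm 1 does not depend on $T$. This gain requires returning clients, and we do not claim it in the single-participation setting of Chen et al. (2024).

## 5 Lower Bounds for Oblivious and Adaptive Streams

We work in the regime
$$b\to\infty,\qquad r=O(1),\qquad rT\to\infty,\qquad\rho=o(d).\tag{3}$$
These conditions imply $d,T\to\infty$. The cohort size $n$ may vary arbitrarily. Let $\mathsf{MSE}^*_{\rm obl}$ and $\mathsf{MSE}^*_{\rm ad}$ be the optimal errors of unbiased $\rho$-zCDP protocols with budget $b$ against oblivious and adaptive adversaries.

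**Theorem 5.1.** Under (3), the following hold.

- **(a)** For every $n$, $\ \mathsf{MSE}^*_{\rm obl}=(1+o(1))(\mathsf P+nV_0(r))$.
- **(b)** For $n=1$, $\ \mathsf{MSE}^*_{\rm ad}=(1+o(1))(\mathsf P+V_1(r))$.
- **(c)** For every $n$, $\ \mathsf{MSE}^*_{\rm obl}\le\mathsf{MSE}^*_{\rm ad}\le(1+o(1))(\mathsf P+nV_{1/\sqrt n}(r))$.
- **(d)** If $n\min\{r,\sqrt{\rho/d}\}\to\infty$, the optimum over all $\rho$-zCDP protocols with budget $b$, biased or not, is $(1+o(1))(\mathsf P+nV_0(r))$ for both classes.

The two terms add. To leading order, compression noise cannot also serve as privacy noise, although it can in one-round mean estimation.

**Corollary 5.2.** Fix $\eta>0$ and let
$$b_0=\frac{\pi}{\ln2\,\ln T}\sqrt{\frac{nd\rho}{2\eta}}.$$
Suppose that $b_0$ satisfies (3) and $b_0=o(d)$. The least budget at which an unbiased $\rho$-zCDP protocol has MSE at most $(1+\eta)\mathsf P$ is $(1+o(1))b_0$ for oblivious streams. For adaptive streams it is at most $(1+n^{-1/2}+o(1))b_0$, and it equals $(2+o(1))b_0$ when $n=1$.

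*Proof.* At $b=xb_0$ with $x>0$ fixed, $nV_c(r)=(1+o(1))(1+c)^2\eta\mathsf P/x^2$. Apply Theorem 5.1 and monotonicity in $b$. $\square$

Part (c) relies on hiding the individual messages. If they are exposed, the doubling persists for every $n$.

**Proposition 5.3.** Under the first three conditions of (3), every protocol with budget $b$ against white-box adversaries has MSE at least $(1-o(1))nV_1(r)$. Neither privacy nor unbiasedness is assumed. Algorithm 1 with $z=0$ attains this bound.

The proof is in Appendix A.4.

### 5.1 Proof of Theorem 5.1

The upper bounds follow from Theorem 4.1, run at a rate $(1-o(1))r$ to absorb the overhead in $\ell$. The first inequality in (c) holds because oblivious adversaries are adaptive. It remains to prove the lower bounds in (a), (b) and (d), and we may assume that the MSE is finite.

We use one stream to force two kinds of error. Limited communication forces error at temporal frequencies near $r$. Privacy forces error spread over all scales, of which this band carries a vanishing share.

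**Splitting the error.** Let $\zeta\to0$ so slowly that every fixed power of $1/\zeta$ is negligible compared with $d$, $rT$ and $\ln T$. In case (d), require the same for $n\min\{r,\sqrt{\rho/d}\}$. Let $S$ be the $T\times T$ lower shift, so $A^{-1}=I-S$. Define
$$\beta=1-\zeta^2r,\qquad\beta'=\max\{0,1-r/\zeta^2\},$$
$$D=(I-\beta S)^{-1},\qquad H=(1-\beta')(I-\beta'S)^{-1},\qquad M=HD.$$

The Toeplitz matrices $H$ and $\sqrt\beta DA^{-1}$ have symbols $\frac{1-\beta'}{1-\beta'z}$ and $\frac{\sqrt\beta(1-z)}{1-\beta z}$. Both have modulus at most one on the unit circle. Hence $F=\sqrt\beta MA^{-1}$ is a contraction. With $F_\perp=(I-F^\top F)^{1/2}$ and $E=A^{-1}O-G$, every adversary in the class gives
$$T\cdot\mathsf{MSE}\ge\|AE\|^2=\|F_\perp AE\|^2+\beta\|ME\|^2.\tag{4}$$
We will also use
$$\|M\|_{\rm op}\le\frac1{\zeta^2r},\qquad\|M\|_*\le\|H\|_F\|D\|_F\le T\sqrt{\frac{1-\beta'}{1-\beta}}\le\frac T{\zeta^2}.\tag{5}$$

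**Gaussian inputs.** Let $K$ be a covariance matrix with unit diagonal. A *Gaussian family* with covariance $K$ consists of independent matrices $\mu,Z_1,\dots,Z_n$, each with $d$ i.i.d. columns of law $\mathcal N(0,K/d)$. Put
$$X_i=\sqrt\zeta\,\mu+aZ_i,\qquad a=\sqrt{1-2\zeta}.$$
Client $i$ receives the rows of $X_i$, with any row of length greater than one replaced by zero. Each row has second moment $1-\zeta$. By the $\chi^2$ tail bound and Cauchy–Schwarz, this clipping changes a row by at most $\tau=O(e^{-\Omega(\zeta^2d)})$ in the norm $\|\cdot\|$.

Let $m=\lceil\zeta^{-12}\rceil$, $k=\lfloor T/m\rfloor$ and $J=\{1,m+1,\dots,(k-1)m+1\}$. In the rounds of $J$, our adversaries supply a Gaussian family with covariance $I_k$. We call these inputs *probes*. All other inputs will depend only on past releases and on coins independent of the probe family.

The next two lemmas are proved in Appendix A.1.

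**Lemma 5.4.** Suppose $\|Z-\mathbb E[Z\mid\mathcal G]\|^2\ge e^{-x}\|Z\|^2>0$ and $Z+w$ is $\mathcal G$-measurable. Then
$$\|Z\|+\frac{\langle w,Z\rangle}{\|Z\|}\le\sqrt{e^x-1}\,\|w\|.$$
For a centered isotropic Gaussian $Z$ in $\mathbb R^d$, the first hypothesis holds whenever $I(Z;\mathcal G)\le dx/2$.

**Lemma 5.5.** For a Gaussian family used by the adversary, and deterministic $u,v$, let $h=u^\top E$ and $Z=\sum_iv^\top Z_i$. Then $|\langle h,Z\rangle|\le\chi\|h\|\|Z\|$, where $\chi=0$ for unbiased protocols and $\chi=(\zeta n)^{-1/2}$ for arbitrary protocols.

In all cases under consideration, $\chi\le\zeta\sqrt r\le1$ eventually, and $\chi/\sqrt n=o(\sqrt{\rho/d})$.

**The privacy term.**

**Lemma 5.6.** For the adversaries just described, $\|F_\perp AE\|^2\ge(1-o(1))T\mathsf P$.

*Proof.* Fix $s\in J$ and a client $i$. Let $Z_{i,s}$ be the row of $Z_i$ used in that probe. Let $\mathcal G$ be generated by $O$ and all the adversary's other coins.

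Given those coins, the law of $O$ is within KL divergence $\rho$ of its law with this probe set to zero. The latter law does not depend on $Z_{i,s}$. Hence $I(Z_{i,s};\mathcal G)\le\rho$.

Take $h=u^\top E$ with $u_s=1$. Every other input is $\mathcal G$-measurable, so $g_{s,i}+h$ is too. Lemma 5.4, applied to $aZ_{i,s}$ with $\kappa=\sqrt{e^{2\rho/d}-1}$, gives
$$a+\langle h,Z_{i,s}\rangle-\tau\le\kappa(\|h\|+\tau).$$
Averaging over $i$ and applying Lemma 5.5 yields $a-(1+\kappa)\tau\le(\kappa+\chi/\sqrt n)\|h\|$. By homogeneity,
$$|u_s|\le p\,\|u^\top E\|\quad\text{for all }u\in\mathbb R^T,\ s\in J,\qquad p^2=(1+o(1))\,2\rho/d.$$

By Riesz representation there are random vectors $v_s$ with $\|v_s\|\le p$ and $\langle E_t,v_s\rangle=\mathbf 1\{t=s\}$. Let $A_J$ consist of the columns of $A$ indexed by $J$. The entries of $F_\perp A_J$ are $\langle(F_\perp AE)_t,v_s\rangle$, so
$$\|F_\perp A_J\|_*\le p\sqrt k\,\|F_\perp AE\|.$$

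The first $mk$ rows of $A_J$ repeat each row of the $k\times k$ prefix-sum matrix $m$ times. That matrix has singular values $\big(2\sin\frac{(2j-1)\pi}{4k+2}\big)^{-1}\ge\frac k{\pi j}$ for $j\in[k]$ (see Henzinger et al., 2023). Stacking $F$ on $F_\perp$ gives an isometry. The triangle inequality and (5) now give
$$\|F_\perp A_J\|_*\ge\|A_J\|_*-\|M\|_*\ge\frac{\sqrt m\,k\ln k}\pi-\frac T{\zeta^2}=(1-o(1))\frac{\sqrt m\,k\ln T}\pi.$$
The last step uses $\zeta^8\ln T\to\infty$. Since $mk\sim T$, the lemma follows. $\square$

**The oblivious stream.** Outside $J$, use the corresponding rows of an independent Gaussian family with a $T\times T$ covariance $K$. Let $M_0$ be $M$ with the columns in $J$ set to zero. Let $\lambda_j$ be the positive eigenvalues of $M_0KM_0^\top$, and define
$$\Psi=\inf\Big\{\sum_j\frac{\lambda_j}{e^{x_j}-1}\ :\ x_j>0,\ \sum_jx_j\le(2+\zeta)rT\Big\}.$$

**Lemma 5.7.** For any $M$, $K$ and $J$, if $\chi\le\zeta\sqrt r\le1$, then
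$$\|ME\|\ge a\sqrt{\frac{n\Psi}{1+\zeta}}-\frac{\tau\|M\|_{\rm op}\sqrt{nT}}{\zeta\sqrt r}.$$

**Lemma 5.8.** For our $M$ and $J$, some $K$ satisfies $\Psi\ge(1-o(1))TV_0(r)$.

The proofs are in Appendices A.2 and A.3. The hard $K$ is a periodic autoregressive covariance with parameter $e^{-2r}$.

Since $r\ge1/d$ eventually, the subtracted term in Lemma 5.7 is $o(\sqrt{nT})$. Also $V_0$ is bounded away from zero. Thus $\|ME\|^2\ge(1-o(1))nTV_0$. Together with (4) and Lemma 5.6, this proves (a) and (d).

**The adaptive stream.** Now let $n=1$. The adversary moves a hidden point away from an estimate of it computed from the releases. It draws $U$ uniformly from the ball of radius $L=1/(1-\beta)$ and sets
$$s_0=U,\qquad s_t=\beta s_{t-1}+\mathbf 1\{t\notin J\}\,\frac{s_{t-1}-c_{t-1}}{|s_{t-1}-c_{t-1}|},\tag{6}$$
with the convention $0/0=0$. Here $c_0=0$ and $c_t=(MA^{-1}O)_t$, which depends only on the first $t$ releases. Outside $J$, the input is $g_t=s_t-\beta s_{t-1}$.

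**Lemma 5.9.** Suppose that the $c_t$ in (6) are functions of a random variable $Y$ with $I(U;Y)<\infty$. Then
$$I(U;Y)\ge(T+d|J|)\ln\beta+(d-1)\sum_{t\notin J}\mathbb E\ln\Big(\beta+\frac1{|s_{t-1}-c_{t-1}|}\Big).$$

*Proof.* Fix $Y=y$. For $t\notin J$, step (6) sends $c+\varrho v$ to $\beta c+(\beta\varrho+1)v$, where $|v|=1$ and $\varrho>0$. This map is injective and smooth away from $c$, with Jacobian $\beta(\beta+1/\varrho)^{d-1}$. For $t\in J$ the Jacobian is $\beta^d$.

The composite map $U\mapsto s_T$ is thus injective and smooth off a finite set. It maps the ball of radius $L$ into itself, so its Jacobian $\mathcal J_y$ has average at most one over that ball.

Let $\psi$ be the density of $(U,Y)$ relative to the product of its marginals. Then $\mathbb E[\mathcal J_Y(U)/\psi(U,Y)]\le1$. Jensen's inequality gives $\mathbb E\ln\mathcal J_Y(U)\le\mathbb E\ln\psi=I(U;Y)$, and the chain rule gives the stated bound. $\square$

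Take $Y=O$, so that $I(U;Y)\le drT$ by (1). Let $\bar v$ be the average of $\|s_{t-1}-c_{t-1}\|^2$ over $t\notin J$. The function $v\mapsto\ln(\beta+v^{-1/2})$ is convex. Also $k=o(T)$ and $|\ln\beta|=o(r)$. Lemma 5.9 therefore implies $\ln(\beta+\bar v^{-1/2})\le(1+o(1))r$, and hence
$$\bar v\ge(1-o(1))V_1(r).\tag{7}$$

To pass from (7) to the protocol's error, let $G^J$ be $G$ with its non-probe rows set to zero. Then
$$s_t-c_t=-(ME)_t+((I-H)DG)_t+\beta^tU-(DG^J)_t.$$
Each of the last three terms has total squared norm $o(T/r^2)$:

- We have $I-H=\beta'(I-\beta'S)^{-1}(I-S)$, and the rows of $(I-S)DG$ have length at most $2$. So the rows of $(I-H)DG$ have length at most $2\zeta^2/r$.
- We have $\sum_{t\ge0}\|\beta^tU\|^2\le L^3=\zeta^{-6}r^{-3}$.
- The probes are independent and centered, so $\|DG^J\|^2\le kL\le\zeta^{10}T/r$.

Since $V_1=\Theta(r^{-2})$, the triangle inequality and (7) give $\|ME\|^2\ge(1-o(1))TV_1$. This step uses neither privacy nor unbiasedness. The non-probe inputs depend only on $U$ and past releases, so Lemma 5.6 applies, and (4) proves (b). $\square$

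## 6 General Workloads

For an invertible lower-triangular $A$, define
$$\Gamma_A(r)=\min\Big\{\tfrac1T\operatorname{tr}(A\Sigma A^\top)\ :\ \Sigma\succ0,\ \sum_t\ln(1+\Sigma_{tt})-\ln\det\Sigma\le2rT\Big\}.$$

**Theorem 6.1.** Fix $T$, $A$ and $r$, let $d\to\infty$, and drop the privacy requirement. The optimal MSE of unbiased protocols on oblivious streams is $(1+o(1))n\Gamma_A(r)$. Against white-box adversaries, an unbiased protocol attains MSE $n\Gamma_A(r)$ at any fixed rate above $\min\{2r,\ r+\frac12\ln2\}$.

*Proof.* Large multiples of $I$ are feasible. Feasibility implies $\det\Sigma\ge e^{-2rT}$, so sublevel sets are compact and a minimizer $\Sigma$ exists. The constraint is tight, since otherwise $\Sigma$ could be scaled down.

*Upper bounds.* Write $\Sigma=CC^\top$ with $C$ lower triangular and its diagonal positive. Each client conveys $y_t=u_t+C_{tt}W_t$ by Fact 3.2, where
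$$u_t=g_t+\sum_{s<t}C_{ts}W_s,\qquad W_t\sim\mathcal N(0,I/d).$$
The server sums the messages and applies $A$, giving MSE $n\Gamma_A(r)$.

On oblivious streams, $\|u_t\|^2\le w_t:=1+\Sigma_{tt}-C_{tt}^2$. As in (2), the expected divergence is at most $\frac d2\ln(1+w_t/C_{tt}^2)$, and these bounds sum to $drT$. Scaling $\Sigma$ by $1+o(1)$ absorbs the coding overhead.

Against any adversary, $\|u_t\|^2\le2w_t$. The white-box claim follows by using $2w_t$ in the proposal distribution, since
$$\ln(1+2x)\le\min\{2\ln(1+x),\ \ln2+\ln(1+x)\}.$$

*Lower bound.* Put $\Lambda=\operatorname{diag}(1+\Sigma_{tt})$. The constraint has nonzero gradient $\Lambda^{-1}-\Sigma^{-1}$, so
$$A^\top A=\nu(\Sigma^{-1}-\Lambda^{-1})\quad\text{for some }\nu>0.$$
Thus $K=\Lambda-\Sigma$ is positive definite with unit diagonal. The same identity gives $I/\nu=(A\Sigma A^\top)^{-1}-(A\Lambda A^\top)^{-1}$. Hence $A\Sigma A^\top$ and $AKA^\top$ commute, and their eigenvalues $m_j$ and $\lambda_j$ satisfy $m_j(m_j+\lambda_j)=\nu\lambda_j$.

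The numbers $x_j^*=\ln(1+\lambda_j/m_j)$ sum to $2rT$. By convexity,
$$\frac{\lambda_j}{e^x-1}\ge m_j+\nu(x_j^*-x).$$
With $M=A$ and $J=\emptyset$, this gives $\Psi\ge T\Gamma_A(r)-\nu\zeta rT$. The proof of Lemma 5.7 uses only the invertibility of $A$, and applying it with $\zeta=d^{-1/4}$ finishes the proof. $\square$

The compression error of this protocol is again Gaussian and independent of the data, so it can be added to any Gaussian matrix mechanism without changing the privacy guarantee. By Section 5, prefix sums at low rate show that the factor of two cannot be reduced.

## 7 Conclusion

For returning clients, damped error feedback removes the linear growth of SGMF's compression error, and Theorem 5.1 identifies the settings in which no further first-order gain is possible. Adaptivity leaves privacy unchanged but can double communication.

The exact adaptive constant for fixed $n\ge2$ remains open. Our results concern expected message length and zCDP, and we do not claim the same constants for $(\varepsilon,\delta)$-DP. The encoder in Fact 3.2 is not computationally efficient, so attaining these bounds at the speed of sparsification is also open.

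## A Proofs

### A.1 Proofs of Lemmas 5.4 and 5.5

For Lemma 5.4, write $Z+w=tZ+w'$ with $w'\perp Z$. Then $t=1+\langle w,Z\rangle/\|Z\|^2$ and $\|w'\|\le\|w\|$. We may assume $t>0$. Every multiple of $Z+w$ is $\mathcal G$-measurable. Computing the distance from $Z$ to this line gives
$$\frac{\|w'\|^2}{t^2\|Z\|^2+\|w'\|^2}\ge e^{-x},$$
which rearranges to the claim. The last assertion of the lemma is the Gaussian rate-distortion bound
$$I(Z;\mathcal G)\ge\frac d2\ln\frac{\|Z\|^2}{\|Z-\mathbb E[Z\mid\mathcal G]\|^2}.$$

For Lemma 5.5, unbiasedness gives $h$ mean zero conditionally on the adversary's coins, so $\langle h,Z\rangle=0$. In general, the Gaussian matrix $a\mu-\sqrt\zeta\sum_iZ_i$ is uncorrelated with every $X_i$ and hence independent of them jointly. The interaction depends on the family only through the $X_i$, so this matrix is independent of $h$. Therefore
$$\langle h,Z\rangle=a\zeta^{-1/2}\langle h,v^\top\mu\rangle.$$
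Now apply Cauchy–Schwarz and $\|v^\top\mu\|=\|Z\|/\sqrt n$. $\square$

### A.2 Proof of Lemma 5.7

Here $\mu$ and $Z_i$ belong to the family with covariance $K$. Let $w_j$ be orthonormal eigenvectors for the $\lambda_j$. The vectors $\xi_{ij}=a\,w_j^\top M_0Z_i$ are independent, with laws $\mathcal N(0,a^2\lambda_jI/d)$.

Let $\mathcal G$ be generated by $\Pi$, $R$, $\mu$ and the probes. The $\xi_{ij}$ are independent of the last three, so (1) gives $\sum_{i,j}I(\xi_{ij};\mathcal G)\le ndrT$. Set
$$x_j=\frac2{nd}\sum_iI(\xi_{ij};\mathcal G),\qquad\xi_j=\sum_i\xi_{ij}.$$
Then $\sum_jx_j\le2rT$. By the rectangle property, the $Z_i$ are independent given $\mathcal G$, so their conditional variances add. The Gaussian rate-distortion bound and Jensen's inequality give
$$\|\xi_j-\mathbb E[\xi_j\mid\mathcal G]\|^2\ge a^2\lambda_j\sum_ie^{-2I(\xi_{ij};\mathcal G)/d}\ge e^{-x_j}\|\xi_j\|^2.$$

Let $\Delta$ be the sum of the clients' clipping changes, minus its conditional mean given $\mu$. The clients are independent given $\mu$, so $\|\Delta\|^2\le nT\tau^2$. Put $h_j=w_j^\top ME$ and $\delta_j=w_j^\top M_0\Delta$.

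The matrix $E+G=A^{-1}O$ is $\mathcal G$-measurable, and hence so is $\xi_j+h_j+\delta_j$. With $y_j=\sqrt{e^{x_j}-1}$, Lemmas 5.4 and 5.5 yield
$$a\sqrt{n\lambda_j}\le(y_j+\zeta\sqrt r)\|h_j\|+(y_j+1)\|\delta_j\|\le(y_j+\zeta\sqrt r)\Big(\|h_j\|+\frac{\|\delta_j\|}{\zeta\sqrt r}\Big).$$
Furthermore,
$$(y_j+\zeta\sqrt r)^2\le(1+\zeta)(y_j^2+\zeta r)\le(1+\zeta)(e^{x_j+\zeta r}-1).$$
The numbers $x_j+\zeta r$ are feasible for $\Psi$. Divide by $y_j+\zeta\sqrt r$ and take the $\ell_2$ norm over $j$. The lemma follows from $\sum_j\|h_j\|^2\le\|ME\|^2$ and $\sum_j\|\delta_j\|^2\le\|M\|_{\rm op}^2nT\tau^2$. $\square$

### A.3 Proof of Lemma 5.8

Write $V=V_0(r)=\Theta(r^{-2})$, $\phi=e^{-2r}$ and $q(\omega)=4\sin^2(\omega/2)$. Define
$$f(\omega)=\frac{\coth r}{1+Vq}=\sum_{l\in\mathbb Z}\phi^{|l|}e^{il\omega},\qquad x^*(\omega)=\ln\Big(1+\frac1{Vq}\Big)=\ln\frac{|1-\phi e^{i\omega}|^2}{\phi\,|1-e^{i\omega}|^2}.$$
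Both functions are even, positive and decreasing on $(0,\pi]$. Their averages over the circle are $1$ and $2r$, the latter by Jensen's formula.

The average of $f$ over the $T$ Fourier frequencies in $(-\pi,\pi]$ is $\coth(rT)$. Let $K$ be the circulant matrix with eigenvalues $\tanh(rT)f(\omega)$. It has unit diagonal.

**Eigenvalues.** Replacing $S$ by the cyclic shift turns $M$ into a circulant $M_c$, with $\operatorname{rank}(M-M_c)\le2$. The squared singular values of $M_cK^{1/2}$ are
$$\lambda^\circ(\omega)=\frac{\tanh(rT)\,f(\omega)}{(1-\beta)^2+\beta q}\cdot\frac{(1-\beta')^2}{(1-\beta')^2+\beta'q},$$
and they decrease in $|\omega|$. Let $\mathcal B$ be the set of Fourier frequencies with $\zeta r\le|\omega|\le r/\zeta$. Since $4\omega^2/\pi^2\le q\le\omega^2$, we have, uniformly on $\mathcal B$,
$$\lambda^\circ\ge(1-o(1))f/q,\qquad f/q=\Omega(\zeta^4r^{-3}).\tag{8}$$

By (5) and the unit diagonal of $K$,
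$$\|(M-M_0)K^{1/2}\|_F^2\le k\|M\|_{\rm op}^2\le\zeta^8T/r^2.$$
So at most $j_0=\lceil\zeta^2rT\rceil$ singular values of this matrix exceed $\zeta^3r^{-3/2}$. With singular values in decreasing order, Weyl's inequality gives
$$\sigma_j(M_0K^{1/2})\ge\sigma_{j+j_0+2}(M_cK^{1/2})-\zeta^3r^{-3/2}.$$
At least $\zeta rT/\pi-1\ge j_0+2$ frequencies satisfy $|\omega|<\zeta r$. By (8), each $\omega\in\mathcal B$ can therefore be assigned a distinct eigenvalue $\lambda_j\ge(1-o(1))f(\omega)/q(\omega)$.

**Allocating the rate.** The tangent inequality at $x^*$ reads
$$\frac{f/q}{e^x-1}\ge V\big(f+(x^*-x)\coth r\big).$$
Summing over $\mathcal B$, we obtain
$$\Psi\ge(1-o(1))\,V\Big[\sum_{\mathcal B}f+\coth r\,\Big(\sum_{\mathcal B}x^*-(2+\zeta)rT\Big)\Big].\tag{9}$$

Eventually $2\pi/T\le\zeta r$. By monotonicity, each sum in (9) is then at least $T/\pi$ times the corresponding integral over $[2\zeta r,\min\{\pi,r/\zeta\}]$. We also have
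$$f=O(\min\{1/r,\ r/\omega^2\}),\qquad x^*\le\ln\big(1+O(r^2/\omega^2)\big).$$
The omitted part of $[0,\pi]$ thus contributes $O(\zeta)$ to the integral of $f$, and $O(r\zeta\ln(1/\zeta))$ to that of $x^*$. Hence $\sum_{\mathcal B}f\ge(1-o(1))T$ and $\sum_{\mathcal B}x^*\ge(2-o(1))rT$. Since $r\coth r=O(1)$, inequality (9) proves the lemma. $\square$

### A.4 Proof of Proposition 5.3

Take $J=\emptyset$ and run (6) separately for each client, with independent starting points $U_i$. Let $Y_t$ contain the messages and randomness of the first $t$ rounds, and use $c_{t,i}=\mathbb E[s_{t,i}\mid Y_t]$. A white-box adversary can compute these vectors.

By independence and (1), $\sum_iI(U_i;Y_T)\le ndrT$. Sum Lemma 5.9 over $i$ and apply Jensen's inequality as in (7). This gives
$$\sum_{t=0}^{T-1}\sum_i\|s_{t,i}-c_{t,i}\|^2\ge(1-o(1))nTV_1.$$

Once $Y_t$ is fixed, client $i$'s inputs through round $t$ depend only on $U_i$. The rectangle property therefore makes the $U_i$ independent given $Y_t$. Since $(DA^{-1}O)_t$ is a function of $Y_t$,
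$$\Big\|(DE)_t-\beta^t\sum_iU_i\Big\|^2=\Big\|(DA^{-1}O)_t-\sum_is_{t,i}\Big\|^2\ge\sum_i\|s_{t,i}-c_{t,i}\|^2,$$
where rows indexed by $t=0$ are zero.

The terms $\beta^t\sum_iU_i$ have total squared norm at most $nL^3=o(nTV_1)$. Hence $\|DE\|^2\ge(1-o(1))nTV_1$. Finally, $\|AE\|^2\ge\beta\|DE\|^2$ because $\sqrt\beta DA^{-1}$ is a contraction. Theorem 4.1 with $c=1$ and $z=0$ gives the matching upper bound. $\square$
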